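# Approximate Privacy as Public Data: The Role of δ in Gaussian Models and Sparse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(\varepsilon,\delta)$-differentially private algorithm may publish a random $\delta$ fraction of its input. We show that on Gaussian data this is essentially the only use of a large $\delta$. For $1/n\le\delta\le\varepsilon^2$, every $(\varepsilon,\delta)$-private algorithm on $n$ samples can be simulated, on all Gaussian distributions at once, from $\widetilde O(\delta n)$ public samples and $\widetilde O(n)$ samples protected with negligible $\delta$. The overhead is independent of the dimension. The statement fails for general distributions.

We use this equivalence to determine how $\delta$ affects operator-norm estimation of a sub-Gaussian covariance matrix with $k$ nonzero entries per row. For $\log d\lesssim k\le\sqrt d$ and all $0<\delta\le\varepsilon^2$, the sample complexity is
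$$\widetilde\Theta\left(\frac{k^2}{\alpha^2}+\min\left\{\frac{k\sqrt d}{\alpha\varepsilon},\ \frac{k\,d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}\delta^{1/3}},\ \frac{k^2}{\alpha^2\delta}\right\}\right).$$
This answers a question of Zhang (2026) in that range.

## 1 Introduction

Approximate differential privacy has two parameters. The statistical effect of $\varepsilon$ is understood for many problems. The additive parameter $\delta$ is usually taken to be far below $1/n$ and then hidden in a logarithm. The usual justification is that publishing each record independently with probability $\delta$ is $(0,\delta)$-private. This shows that a large $\delta$ is worth at least $\delta n$ unprotected samples. It does not show that it is worth no more. An algorithm may use the data to decide which records to expose, and may expose complicated functions of many records.

Sparse covariance estimation makes the issue concrete. Suppose that a $\sigma$-sub-Gaussian distribution on $\mathbb R^d$ has a covariance with at most $k$ nonzero entries per row, and that we want operator-norm error $\alpha\sigma^2$. Without privacy, $\widetilde O(k^2/\alpha^2)$ samples suffice (Bickel and Levina, 2008). Kumar et al. (2026) proved that privacy costs a further $\widetilde\Omega(k\sqrt d/(\alpha\varepsilon))$ samples when $\delta\lesssim\varepsilon^2/d^2$. Zhang (2026) gave a matching mechanism and asked whether the lower bound survives for larger $\delta$. We therefore ask: *what does a large $\delta$ buy, in this problem and in general?*

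**Our contribution.** For Gaussian data it buys $\delta n$ public samples. Theorem 1 simulates any $(\varepsilon,\delta)$-private algorithm by one with $\widetilde O(\delta n)$ public samples and $\widetilde O(n)$ strongly protected samples. Let $N^*(m)$ be the number of protected samples a task needs when $m$ public samples are available. For every Gaussian task, in the range $1/n\le\delta\le\varepsilon^2$, the private sample complexity is
$$n=\widetilde\Theta\Big(\min_m\ \{m/\delta+N^*(m)\}\Big),\tag{1}$$
up to an arbitrarily small constant change in the failure probability. The parameter set and the loss are arbitrary. In contrast, for some non-Gaussian tasks $\delta=O(\log n/n)$ is worth $\Omega(n)$ public samples (Proposition 2).

We then compute $N^*(m)$ for sparse covariance estimation (Theorem 2). For $m\lesssim k^2/\alpha^2$,
$$N^*(m)=\widetilde\Theta\left(\frac{k^2}{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon\sqrt{1+m\alpha^2/k}}\right).$$
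Public samples that are too few to solve the problem can thus reduce its privacy cost by a polynomial factor. Substituting into (1) gives the rate in the abstract (Theorem 3). The term $k\sqrt d/(\alpha\varepsilon)$ remains correct up to $\delta\approx\varepsilon/(\alpha\sqrt d)$ and no further. A regime with dimension dependence $d^{1/3}$ follows. Publishing a subsample becomes optimal at $\delta\approx k^{3/2}\varepsilon/(\alpha\sqrt d)$.

These results concern sample complexity. The new mechanisms are not computationally efficient.

**Technical ingredients.** The simulation has three stages.

(i) **Finding the exposed records.** We run the algorithm on a random half of a sample and redraw that half several times from its posterior. About $\delta n$ records belong to every draw. Given those records, the output has only $\widetilde O(\varepsilon^2n)$ nats of information about the rest.

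(ii) **Moving the exposure to public samples.** The exposed records were selected using the data, so they are not an i.i.d. sample. We realize them as linear combinations of i.i.d. public samples. The key lemma says that the span of $\widetilde O(L)$ Gaussian vectors is likely to meet any given set of Gaussian measure $e^{-L}$. A direct second-moment argument needs $L^2$ vectors.

(iii) **Protecting the rest.** A Gaussian sample is invariant under rotations that mix its rows. After averaging over these rotations, a low-information output is stable under all small deletions and can be released privately.

The upper bound of Theorem 2 estimates the large entries from public data. The remaining matrix has small metric entropy, and we recover it from noisy matrix powers. The lower bound moves one entry at a time, first in the public sample and then in the private one.

**Related work.** Bun et al. (2023) amplify $\delta$ for general statistical tasks at polynomial cost, starting from $\delta\ll1/n$. Public data has been studied in learning (Beimel et al., 2013; Alon et al., 2019), Gaussian estimation (Bie et al., 2022) and optimization (Ullah et al., 2024). We know of no earlier reduction from large $\delta$ to public data. Appendix A credits the techniques we build on.

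## 2 Preliminaries

**Definition 1 (Privacy).** An algorithm $A$ is $(\varepsilon,\delta)$-private if $\Pr[A(X)\in E]\le e^\varepsilon\Pr[A(X')\in E]+\delta$ for every event $E$ and all datasets $X,X'$ differing in one record. An *$(m,N)$-mechanism* receives $m$ public records $W$ and $N$ private records $X$. It is $(\varepsilon,\delta_0)$-private if it is so as a function of $X$, for every $W$.

For accuracy, all records are i.i.d. from one distribution $P$. Throughout, $0<\varepsilon\le1$ and $0<\delta,\delta_0,\gamma\le1/10$. Output sets are countable, since estimators can be rounded to a fine grid.

**Sparse covariance estimation.** Here $P$ has mean zero and $\mathbb E e^{\langle u,x\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, with $\sigma$ known. Its covariance $\Sigma$ has at most $k$ nonzero entries per row. The goal is $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\alpha\sigma^2$ with probability $9/10$.

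**Additional notation.** Records are rows of a matrix, and $X_S$ consists of the rows indexed by $S$. We write $\mathcal L$ for a law, $\mathsf g$ for standard Gaussian measure, $\circ$ for the entrywise product and $\|\cdot\|_p$ for the Schatten norm. The letters $C,c$ denote positive universal constants. Tildes hide polylogarithmic factors. We often use the inequality
$$I(X;Y\mid W)\le\mathbb E\,{\rm KL}\big(\mathcal L(Y\mid X,W)\,\|\,q(\cdot\mid W)\big)\quad\text{for every kernel }q.\tag{2}$$

**Standard tools.**

- **(F1) Hypercontractivity** (O'Donnell, 2014, Ch. 11). If $x,x'$ are $\rho$-correlated standard Gaussian vectors, then $\Pr[x\in S,\ x'\in S]\le\mathsf g(S)^{2/(1+|\rho|)}$.
- **(F2) Correlated sampling.** Let $\omega_y$ be i.i.d. exponential variables and $c_\omega(\pi)=\arg\min_y\omega_y/\pi(y)$. Then $c_\omega(\pi)\sim\pi$ and $\Pr[c_\omega(\pi)\ne c_\omega(\pi')]\le2\,{\rm TV}(\pi,\pi')$.
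- **(F3) A private test.** Let $\kappa_0=\lceil C\varepsilon^{-1}\log(1/\delta_0)\rceil$. For a statistic of sensitivity 1, truncated Laplace noise gives an $(\varepsilon/2,\delta_0/2)$-private test that always accepts the value $0$ and always rejects values $\ge\kappa_0$.
- **(F4) Masked covariance** (Chen et al., 2012). Let $S$ be the empirical second moment of $m$ mean-zero 1-sub-Gaussian records. For a fixed symmetric 0/1 matrix $M$ with at most $k$ ones per row, $\mathbb E\|M\circ(S-\Sigma)\|_{\rm op}\le C\big(\sqrt{k\log d/m}+k\log^2(md)/m\big)$.

## 3 The public-sample simulation

Fix an $(\varepsilon,\delta)$-private algorithm $A$ on $n$ records, with $1/n\le\delta\le\varepsilon^2$. This section treats centered Gaussians. Section 4.1 adds unknown means.

**Stage I: Finding the exposed records.** Put $\ell=1+\lceil10\log n\rceil$ and $b=\min\{2n,\lceil3\delta n/\gamma\rceil\}$. The input $X$ has $2n$ records arranged in $n$ pairs. A *transversal* contains one index from each pair.

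Draw a uniform transversal $T_1$ and let $Y\sim A(X_{T_1})$. Then draw transversals $T_2,\dots,T_\ell$ independently, giving $T$ probability proportional to $\Pr[A(X_T)=Y]$. Let $B_0=\bigcap_jT_j$. If $|B_0|\le b$, set $\widetilde Y=Y$ and pad $B_0$ by a fixed rule to a set $B$ of size $b$. Otherwise set $\widetilde Y=\bot$ and $B=[b]$.

**Stage II: Moving the exposure.** Apply Lemma 4 with $L=b\log(2n)$. It gives an integer $m$ and a finite set $\mathcal V$ of $m\times b$ matrices. Consider the following experiment on a dataset $Z$ with $m+2n$ rows.

1. Draw a Haar orthogonal matrix $O$. Run Stage I on the first $2n$ rows $X$ of $OZ$.
2. Let the columns of $F$ be the rows of $O$ indexed by $B$, so that $X_B=F^\top Z$. Put $H=FR_0$, where $R_0$ is the triangular Gram–Schmidt factor of an independent $(m+2n)\times b$ standard Gaussian matrix.
3. Each fixed choice of $B$ would make $H$ standard Gaussian. Hence, given $Z$, the density of $H$ with respect to $\mathsf g$ is at most $\binom{2n}b\le e^L$. Draw $G$ given $(Z,H)$ from the coupling of Lemma 4. Given $Z$, it is an $(m+2n)\times m$ standard Gaussian matrix. With probability at least $1-\gamma$, we have $H=GV$ for some $V\in\mathcal V$.
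4. Write $G=QR$ by Gram–Schmidt and extend $Q$ uniformly to an orthogonal matrix $(Q,Q')$. Set $W=Q^\top Z$ and $X'=Q'^\top Z$.

The $(m,2n)$-mechanism $A_1$ runs this experiment backwards. On input $(W,X')$ it draws $(G,Q')$, sets $Z=QW+Q'X'$, and samples $\widetilde Y$ from its conditional law given $(Z,G)$. No step uses $P$.

**Stage III: Protecting the rest.** Set
$$I_0=4\ell^2\varepsilon^2n+L+\log(2|\mathcal V|),\qquad J=\lceil I_0/\gamma^2\rceil,\qquad\kappa=2\kappa_0,$$
$$K=\lceil C\kappa^2\log^2(nJ\kappa/\gamma)\rceil,\qquad N=2n+JK.$$
Let ${\rm rot}_a(x)$ be the first $a$ rows of $Ox$ for a fresh Haar matrix $O$. Let $\pi(x)$ be the law of $A_1(W,{\rm rot}_{2n}(x))$. On public input $W$ and $N$ private records $X$, the final mechanism proceeds as follows.

1. Draw $j$ uniformly from $\{2n+K,2n+2K,\dots,2n+JK\}$, and draw a seed $\omega$.
2. For $S\subseteq[j]$ with $|S|\ge j-K$, let $v_y(X_S)=\Pr\big[c_\omega(\pi({\rm rot}_{j-K}(X_S)))=y\big]$, where the probability is over the rotation. A set of size $j-\kappa$ has *label* $y$ if $v_y(X_S)>1/2$.
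3. Call a set of size at least $j-\kappa$ *unanimous* if all its subsets of size $j-\kappa$ have one common label. Let $u$ be the least value of $j-|S|$ over unanimous $S$, or $\kappa$ if there is none.
4. Apply (F3) to $u$. If the test accepts, output the label of a largest unanimous set. Otherwise output $\bot$.

## 4 Analysis of Simulation Error and Sample Complexity

We state the results first. Supporting lemmas are in Appendix B, and Theorem 2 is proved in Appendices C and D.

**Theorem 1 (Simulation from public samples).** Let $A$ be $(\varepsilon,\delta)$-private on $n$ records in $\mathbb R^d$, with $1/n\le\delta\le\varepsilon^2$. For any $\gamma,\delta_0$, put $\Lambda=(\gamma^{-1}\log(n/\delta_0))^C$. There is an $(\varepsilon,\delta_0)$-private $(m,N)$-mechanism $\mathcal M$ with
$$m\le\Lambda\,\delta n,\qquad N\le\Lambda\,n,$$
such that, for every Gaussian distribution $P$, the output laws of $\mathcal M$ and $A$ on i.i.d. records from $P$ are within total variation distance $\gamma$.

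The converse is folklore. Together the two statements give (1).

**Proposition 1.** An $(\varepsilon,\delta/2)$-private $(m,N)$-mechanism can be simulated exactly, on i.i.d. data, by an $(\varepsilon,\delta)$-private algorithm on $N+\lceil2m/\delta\rceil$ records.

*Proof.* Assign the public and private roles at random. A changed record is public with probability at most $\delta/2$. ∎

**Theorem 2 (Sparse covariance with public samples).** Let $C\log d\le k\le\sqrt d$ and $\alpha\le c$.

(a) For $0\le m\le k^2/\alpha^2$, an $(\varepsilon,\delta_0)$-private $(m,N)$-mechanism solves sparse covariance estimation with
$$N=\widetilde O\left(\frac{k^2}{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon\sqrt{1+m\alpha^2/k}}\right).$$

(b) Let $m\le ck^2/\alpha^2$ and $N\delta_0\le1$. Every $(\varepsilon,\delta_0)$-private $(m,N)$-mechanism that succeeds with probability $3/4$ on all Gaussian instances has
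$$N\ge c\left(\frac{k^2}{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon\sqrt{\log d+m\alpha^2/k}}\right).$$

**Theorem 3 (Dependence on $\delta$).** Let $C\log d\le k\le\sqrt d$, $\alpha\le c$ and $0<\delta\le\varepsilon^2$. The sample complexity of $(\varepsilon,\delta)$-private sparse covariance estimation is $\widetilde\Theta(k^2/\alpha^2+\min\{a_1,a_2,a_3\})$, where
$$a_1=\frac{k\sqrt d}{\alpha\varepsilon},\qquad a_2=\frac{k\,d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}\delta^{1/3}},\qquad a_3=\frac{k^2}{\alpha^2\delta}.$$
The upper bound holds for sub-Gaussian data, and the lower bound already holds for Gaussian data.

### 4.1 Proof of Theorem 1

Let $P$ be centered, and run the Stage II experiment with i.i.d. rows $Z$. Then $X$ is i.i.d. from $P$. By Lemma 1, $\mathcal L(\widetilde Y)$ is within $\gamma$ of the output law of $A$, and
$$I(X;\widetilde Y\mid B,X_B)\le4\ell^2\varepsilon^2n.$$
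The pair $(G,Q')$ is independent of $Z$. By rotation invariance, $(W,X')$ is therefore i.i.d. from $P$ and independent of $(G,Q')$. So $A_1$ on i.i.d. input reproduces the joint law of $(W,X',\widetilde Y)$.

**Information left in the private records.** Let $\mathcal E$ be the event that $H=GV$ for some $V\in\mathcal V$. Put $Y'=\widetilde Y$ on $\mathcal E$, and $Y'=\bot$ otherwise. Write ${\rm GS}$ for Gram–Schmidt orthonormalization. On $\mathcal E$ we have $F={\rm GS}(H)=Q\,{\rm GS}(RV)$, and so
$$X_B={\rm GS}(RV)^\top W.$$
Fix a version $q_0$ of $\mathcal L(\widetilde Y\mid B,X_B)$. Let $q(\cdot\mid W,R)$ put weight $1/2$ on $\bot$, and weight $1/2$ on the average of $q_0(\cdot\mid B',{\rm GS}(RV')^\top W)$ over all $b$-sets $B'$ and all $V'\in\mathcal V$. On $\mathcal E$,
$$q(\cdot\mid W,R)\ge\frac{q_0(\cdot\mid B,X_B)}{2e^L|\mathcal V|}.$$
The tuple $\Xi=(Z,O,B,H,G,Q')$ determines $\mathcal E,W,X'$ and $R$. Also $\mathcal L(\widetilde Y\mid\Xi)=\mathcal L(\widetilde Y\mid X,B)$. Since $R$ is independent of $(W,X')$, inequality (2) g"-"ives
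$$I(X';Y'\mid W)\le I(\Xi;Y'\mid W,R)\le\log(2e^L|\mathcal V|)+I(X;\widetilde Y\mid B,X_B)\le I_0.$$

**Combining the bounds.** We have $\Pr[Y'\ne\widetilde Y]\le\gamma$. By Lemma 6, Stage III is private and its output law is within $25\gamma$ of $\mathcal L(\widetilde Y)$. Up to powers of $\gamma^{-1}\log(n/\delta_0)$, both $m$ and $\log|\mathcal V|$ are at most $\delta n$. Since $1\le\delta n\le\varepsilon^2n$, in the same sense $J\lesssim\varepsilon^2n$ and $K\lesssim\varepsilon^{-2}$. Rescaling $\gamma$ proves the centered case.

**Unknown means.** For $P=\mathcal N(\mu,\Sigma)$, let $P^+$ be the law of $(g,g\mu+\xi)$, with independent $g\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,\Sigma)$. This is a centered Gaussian. A block of $h\ge2$ records of either kind yields one record of the other kind.

- Given records $(g_i,x_i)$ from $P^+$ with $\|g\|\ge1$, choose from $g$ a unit vector $a$ with $\langle a,g\rangle=1$. Output $\sum_ia_ix_i$.
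- Given records $x_i$ from $P$, draw $g\sim\mathcal N(0,1)$. If $|g|\le\sqrt h$, choose a unit vector $a$ with $\sum_ia_i=g$. Output $(g,\sum_ia_ix_i)$.

Each conversion fails with probability at most $2e^{-ch}$, in which case it outputs zero. Converting disjoint blocks preserves privacy. Precede $A$ by the first conversion, apply the centered case, and feed the resulting mechanism through the second conversion. Logarithmic block sizes suffice. ∎

### 4.2 Proof of Theorem 3

Note that $a_2^3=a_1^2\,k/(\alpha^2\delta)$.

**Upper bound.** The term $a_1$ is Theorem 1 of Zhang (2026). The term $a_3$ follows from non-private thresholding and Proposition 1 with $N=0$. If $a_2$ is the minimum, then $1\le\delta a_2\le k^2/\alpha^2$. Take $m=\lfloor\delta a_2\rfloor$ in Theorem 2(a). This gives $N=\widetilde O(k^2/\alpha^2+a_2)$, and Proposition 1 adds $O(a_2)$ records.

**Lower bound.** Suppose $n$ records suffice. Treating all of them as public in Theorem 2(b) shows that $n>ck^2/\alpha^2$. We may assume $n\le a_1$. If $\delta\le1/n$, apply Theorem 2(b) with $m=0$.

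Otherwise apply Theorem 1 with $\gamma=1/10$ and $\delta_0=c/n^2$, so that $N\delta_0\le1$. By Theorem 2(b), either $\Lambda\delta n>ck^2/\alpha^2$, or
$$\Lambda n\ge\frac{c\,a_1}{\sqrt{\log d+\Lambda\delta n\alpha^2/k}}.$$
The first case gives $n=\widetilde\Omega(a_3)$. The second gives $n=\widetilde\Omega(\min\{a_1,a_2\})$. ∎

### 4.3 Failure for general distributions

**Proposition 2.** For all large $n$ and every $N$, there is a task that a $(0,O(\log n/n))$-private algorithm solves from $n$ records with probability $1-o(1)$, and on which every $(1,\delta_0)$-private $(m,N)$-mechanism with $m\le n/100$ has worst-case success probability at most $2/n+N\delta_0$.

*Proof.* Let $r=\lceil\log n\rceil$ and $q=\lfloor n/(2r)\rfloor$, and let $h$ be sufficiently large. The distribution is uniform on the points $(a,z,\phi(a,z))$, for an unknown $\phi:[q]\times[h]\to[h]$. The task is to output $r$ distinct support points with the same tag $a$.

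Choose a uniform tag and output the first $r$ records carrying it. This is $(0,2/q)$-private and succeeds with probability $1-o(1)$.

For the lower bound, take $\phi$ uniformly at random. Some tag has $r$ public records with probability at most $q(em/(rq))^r\le1/n$. A given private record appears in the output with probability at most $er/h+\delta_0$, as replacing it by a dummy shows. An output point whose pair $(a,z)$ is absent from the input is correct with probability $1/h$. A union bound finishes the proof. ∎

## 5 Discussion

On Gaussian data, an $(\varepsilon,\delta)$ guarantee with $1/n\le\delta\le\varepsilon^2$ has the statistical power of a strong guarantee together with $\delta n$ public records. An analyst who would gain accuracy from a large $\delta$ can get the same gain, up to logarithmic factors, from that many representative public records. In the other direction, lower bounds for large $\delta$ reduce to the setting where standard tracing arguments apply.

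Three questions remain. First, we do not cover $\delta>\varepsilon^2$, where Theorem 1 applies only after replacing $\varepsilon$ by $\sqrt\delta$. We expect $\varepsilon+\delta$ to be the right parameter. Second, it would be useful to know which other families satisfy Theorem 1. Third, we do not know whether the $d^{1/3}$ rate is attainable in polynomial time.

## Appendix A. Additional related works

**Information and stability.** Rogers et al. (2016) bound the max-information of private algorithms with small $\delta$. Bun et al. (2023) pass from such bounds back to privacy using correlated sampling. The paired sample in Stage I is due to Steinke and Zakynthinou (2020). Extracting a core by posterior resampling is inspired by the spread lemma (Alweiss et al., 2021; Mossel et al., 2022).

**Random subspaces.** Lemmas 2 and 5 are Gaussian relatives of the sampling theorem of Klartag and Regev (2011), which also uses hypercontractivity. Lemma 3 asks only that the subspace meet the set, which permits a nearly linear dimension.

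**Private release.** The last step of Stage III is propose-test-release (Dwork and Lei, 2009) on subsets of the data, as in Kohli and Laskowski (2023) and Linder et al. (2025). See also Steinke and Steinke (2025). Appendix C denoises by projection, as in Nikolov et al. (2013). Shrinking a radius through a power map is borrowed from metric decompositions of $L_p$ (Naor and Ren, 2025). Its net comes from Maurey's empirical method.

**Lower bounds.** Appendix D combines the hidden supports of Cai and Zhou (2012) with tracing (Dwork et al., 2015; Cai et al., 2023).

## Appendix B. Supporting lemmas for the simulation

**Lemma 1 (Exposed records).** If $X$ is i.i.d. from any distribution $P$, then Stage I satisfies $\Pr[\widetilde Y\ne Y]\le\gamma$ and $I(X;\widetilde Y\mid B,X_B)\le4\ell^2\varepsilon^2n$.

*Proof.* Given $(X,Y)$, the transversals $\mathbf T=(T_1,\dots,T_\ell)$ are i.i.d. from the posterior of $T_1$.

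*Size.* Fix $X$ and one pair. The laws $Q_0,Q_1$ of $Y$ under the two choices in this pair are $(\varepsilon,\delta)$-close. The event $\{Q_0>9Q_1\}$ has $Q_0$-probability $p\le ep/9+\delta$, so $p\le2\delta$. The same holds with the roles exchanged. Hence, except with probability $2\delta$, the index chosen by $T_1$ has posterior probability at most $0.9$. So $\mathbb E|B_0|\le n(0.9^{\ell-1}+2\delta)\le3\delta n$, and Markov's inequality gives the first claim.

*Information about $T_1$.* Let $\iota=I(T_1;Y\mid X)$. This is the expected divergence of the posterior from the uniform law. Expand it over the pairs by the chain rule. Since ${\rm KL}\le\chi^2$, each term is at most an average of
$$\frac12\sum_y\frac{(Q_0-Q_1)^2}{Q_0+Q_1}$$
over $(\varepsilon,\delta)$-close pairs $Q_0,Q_1$. Put $w=(Q_0-e^\varepsilon Q_1)_++(Q_1-e^\varepsilon Q_0)_+$. Then $|Q_0-Q_1|\le\varepsilon(Q_0+Q_1)+w$, with $w\le Q_0+Q_1$ and $\sum_yw\le2\delta$. Each term is thus at most $2\varepsilon^2+2\delta$, and $\iota\le4\varepsilon^2n$.

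*Information about the other records.* For a law $\nu$ on datasets and a set $S$ of indices, define
$$D_\nu(S)=\mathbb E_\nu{\rm KL}\big(\nu(x_S\mid x_{S^c})\,\|\,P^{\otimes S}\big).$$
For disjoint $S,S'$, the chain rule writes $D_\nu(S\cup S')$ as $D_\nu(S)$ plus the divergence of $x_{S'}$ given $x_{(S\cup S')^c}$. By convexity, the latter lies in $[0,D_\nu(S')]$. So $D_\nu$ is monotone and subadditive.

Let $\nu=\mathcal L(X\mid Y,\mathbf T)$. Each triple $(X,Y,T_j)$ has the law of $(X,Y,T_1)$. So $X_{T_j^c}$ is i.i.d. from $P$ given $(T_j,X_{T_j},Y)$. By (2) with the uniform reference law,
$$\mathbb ED_\nu(T_j^c)=I(X_{T_j^c};\mathbf T_{-j}\mid T_j,X_{T_j},Y)\le(\ell-1)\iota.$$
Likewise $I(X;\mathbf T)\le\ell\iota$. By (2) and convexity,
$$I(X;\widetilde Y\mid B,X_B)\le\mathbb ED_{\mathcal L(X\mid\widetilde Y,\mathbf T)}(B^c).$$
On $\{|B_0|\le b\}$ we have $B^c\subseteq\bigcup_jT_j^c$, so this event contributes at most $\ell(\ell-1)\iota$. On its complement $\widetilde Y$ is constant, and the contribution is at most $I(X;\mathbf T)$. The total is at most $\ell^2\iota$. ∎

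**Lemma 2 (Second moments).** Let $S\subseteq\mathbb R^h$ have $\mathsf g(S)\ge e^{-L}$, with $L\ge1$. Let $G$ be an $h\times r$ standard Gaussian matrix, let $\epsilon$ be uniform in $\{\pm1\}^r$, and put
$$Z(G)=\Pr_\epsilon[G\epsilon/\sqrt r\in S]\,/\,\mathsf g(S).$$
Then $\mathbb EZ=1$ and $\mathbb EZ^2\le2e^{2L^2/r}$. If $L\le\sqrt r$, then ${\rm Var}\,Z\le CL^2/r$.

*Proof.* For $\rho$-correlated Gaussians let $\phi(\rho)=\Pr[x,x'\in S]/\mathsf g(S)^2$. The Hermite expansion gives $\phi(\rho)=1+\sum_{a\ge1}w_a\rho^a$ with $w_a\ge0$. By (F1), $\phi(\rho)\le e^{2L|\rho|}$.

We have $\mathbb EZ^2=\mathbb E\phi(\rho)$, where $\rho$ is an average of $r$ independent signs. The first bound follows from $\mathbb Ee^{\lambda\rho}\le e^{\lambda^2/(2r)}$. For the second,
$$\sum_{a\ge2}w_a|\rho|^a\le(L\rho)^2e^{2+2L|\rho|}.$$
Indeed, the sum is at most $(L\rho)^2\phi(1/L)$ when $|\rho|\le1/L$, and at most $\phi(|\rho|)$ otherwise. Now use $\mathbb E\rho=0$ and the sub-Gaussian tails of $\sqrt r\rho$. ∎

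**Lemma 3 (Hitting a small set).** Let $b,L\ge1$. There are an integer $m\le C\gamma^{-1}(b+L)\log^2(b+L)$ and a set $\mathcal V$ of $m\times b$ matrices with orthonormal columns, with $\log|\mathcal V|\le Cm\log(2m)$, that have the following property. For every $h$ and every Borel $S\subseteq\mathbb R^{h\times b}$ with $\mathsf g(S)\ge e^{-L}$, a standard Gaussian $G\in\mathbb R^{h\times m}$ satisfies
$$\Pr[GV\in S\text{ for some }V\in\mathcal V]\ge1-\gamma.$$

*Proof.* Let $g_1,g_2,\dots$ be i.i.d. standard Gaussian vectors. A *combination* is either some $g_i$, or a vector $r^{-1/2}\sum_{i\le r}\pm x_i$, where $r\ge2$ and the $x_i$ are combinations on disjoint sets of indices. Let $\tau_S$ be the first time at which $g_1,\dots,g_\tau$ admit $b$ disjoint combinations forming the columns of a matrix in $S$. Let $M(b,L)$ be the supremum of $\mathbb E\tau_S$ over all $h$ and all $S$ with $\mathsf g(S)\ge e^{-L}$.

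*A quadratic bound.* For $S\subseteq\mathbb R^h$, let $S^{(r)}$ be the set of $r$-tuples having some normalized signed sum in $S$. Lemma 2 and Cauchy–Schwarz give
$$\mathsf g(S^{(r)})=\Pr[Z>0]\ge\tfrac12e^{-2L^2/r}.\tag{3}$$
Trying independent blocks of size $r=\lceil2L^2\rceil$ shows that $M(1,L)\le17L^2$.

*Steering.* We claim that if $M(1,x)\le K_0x$ for $1\le x\le2L+2$, then
$$M(b,L)\le68\,b\log^2(5b)+K_0(2L+2).\tag{4}$$
Choose the $b$ columns in turn, each from fresh vectors. Let $p_i$ be the measure of the section of $S$ after $i$ columns are fixed. As a function of column $i$, the ratio $\theta=p_i/p_{i-1}$ has Gaussian mean 1. With $\lambda_0=\log(5b)$, one of the following holds:

- $\mathsf g(\theta\ge1-\frac1{2b})\ge e^{-2\lambda_0}$;
- $\mathsf g(\theta\ge e^\lambda)\ge e^{-2\lambda}$ for some rational $\lambda\ge\lambda_0$.

Otherwise we would have $\mathbb E\theta\le1-\frac1{2b}+e^{-\lambda_0}+\int_{e^{\lambda_0}}^\infty x^{-2}dx<1$.

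Draw vectors until a combination lands in the indicated set. At the end $p_b>0$, so the chosen matrix is in $S$. Steps of the first kind together lose at most a factor 2 in $p_i$, and each has expected cost at most $68\lambda_0^2$. Since $p_i\le1$, the values of $\lambda$ in steps of the second kind sum to at most $L+\log2$. Such a step has expected cost at most $2K_0\lambda$. This proves (4).

*Closing the recursion.* Fix $x_0\ge2$ and let $K_0=\sup_{1\le x\le x_0}M(1,x)/x$, which is finite. For $x\le16$ the ratio is at most 272. For $16\le x\le x_0$, take $r=\lceil16x\rceil$ and $L'=x/8+1$. Hitting $S^{(r)}$ with $r$ disjoint combinations hits $S$ with one. Since $2L'+2\le x/2$, inequalities (3) and (4) give
$$M(1,x)\le M(r,L')\le Cx\log^2x+K_0x/2.$$
Hence $K_0\le C\log^2x_0$. Now (4) yields $M(b,L)\le C(b+L)\log^2(b+L)$, and Markov's inequality gives $m$.

Let $\mathcal V$ consist of the coefficient matrices of $b$ disjoint combinations of $g_1,\dots,g_m$. Their columns are unit vectors with disjoint supports. Each matrix is described by a signed forest with at most $2m$ nodes, so $|\mathcal V|\le(Cm)^{2m}$. ∎

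**Lemma 4 (Coupling).** Take $m,\mathcal V$ from Lemma 3 with $L+\log(1/\gamma)$ in place of $L$. Let $H\in\mathbb R^{h\times b}$ have density $f\le e^L$ with respect to $\mathsf g$. Then $H$ can be coupled with a standard Gaussian $G\in\mathbb R^{h\times m}$ so that $H\in\{GV:V\in\mathcal V\}$ with probability at least $1-\gamma$. The coupling depends measurably on $f$.

*Proof.* Maintain a remaining supply $a(G)$, initially 1, and a remaining demand $r(H)$, initially $f$. Process each $V\in\mathcal V$ once, noting that $GV$ is standard Gaussian. Put
$$\bar a(H)=\mathbb E[a(G)\mid GV=H],\qquad\lambda=\min\{1,r/\bar a\},$$
with $\lambda=1$ where $\bar a=0$. Match the mass $a(G)\lambda(GV)$ to $H=GV$. Replace $a(G)$ by $a(G)(1-\lambda(GV))$, and $r$ by $r-\lambda\bar a$. From then on, $a(G)\,r(GV)=0$ for all $G$.

At the end the unmatched masses have a common value $\eta=\mathbb Ea=\mathbb Er$. The set $S=\{r>0\}$ has measure at least $\eta e^{-L}$. The event $\{a>0\}$ has probability at least $\eta$, and on it no $GV$ lies in $S$. So $\eta>\gamma$ would contradict Lemma 3. Couple the unmatched masses independently. Every operation used is measurable in $f$. ∎

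**Lemma 5 (Revealing a few columns).** Let $G$ be a standard Gaussian matrix with $K\ge2\kappa$ columns $g_i$. Let $f(G)\in[0,1]$ depend only on their span. Then
$$\Pr\big[\mathbb E[f\mid g_1,\dots,g_\kappa]\le\mathbb Ef-1/4\big]\le4^\kappa e^{-c\sqrt K}.$$

*Proof.* Condition on $g_1,\dots,g_{i-1}$, with $i\le\kappa$. The function $f$ is invariant under orthogonal mixing of the remaining $r\ge K/2$ columns. Let $\Delta_i=\mathbb Ef-\mathbb E[f\mid g_i]$. For $0<t\le1$, let $S=\{g_i:\Delta_i\ge t\}$ and $L=\max\{1,\log(1/\mathsf g(S))\}$.

Take $Z$ from Lemma 2. Invariance gives $\mathbb E[Zf]=\mathbb E[f\mid g_i\in S]\le\mathbb Ef-t$, so $t^2\le{\rm Var}\,Z$. Thus either $L>\sqrt r$ or $t\le CL/\sqrt r$. In both cases $\Pr[\Delta_i\ge t]\le e^{1-c't\sqrt K}$, for a universal $c'>0$. Hence $\mathbb Ee^{c'\sqrt K\Delta_i/2}\le4$. Multiply these conditional bounds over $i\le\kappa$ and apply Markov's inequality. ∎

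**Lemma 6 (Stage III).** Stage III is $(\varepsilon,\delta_0)$-private. Let $P$ be a centered Gaussian and $\widetilde Y=A_1(W,X')$. Suppose some $Y'$ satisfies $\Pr[Y'\ne\widetilde Y]\le\gamma$ and $I(X';Y'\mid W)\le I_0$. Then the output law is within $25\gamma$ of $\mathcal L(\widetilde Y)$.

*Proof. Privacy.* Fix $W,j,\omega$. If $u<\kappa$, removing a changed index from a largest unanimous set leaves a unanimous set. So $u$ has sensitivity 1. Now take unanimous sets for two adjacent or equal datasets, each missing fewer than $\kappa_0$ indices. They share $j-\kappa$ unchanged indices, so their labels agree. On adjacent inputs the output is therefore the same function of the test's answer.

*Choice of $j$.* Extend $X'$ by independent records to $X$, and let $\Gamma_i=X_{[i]}^\top X_{[i]}$. Given $\Gamma_i$, the matrix $X_{[i]}$ is a Haar rotation of any $i$-row matrix with that Gram matrix. Hence $\pi(X_{[i]})=\mathcal L(\widetilde Y\mid W,\Gamma_i)$ for $i\ge2n$.

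Put $\pi'_i=\mathcal L(Y'\mid W,\Gamma_i)$. Since $\Gamma_j-\Gamma_{j-K}$ is independent of $(Y',W,\Gamma_{j-K})$,
$$\mathbb E\,{\rm KL}(\pi'_{j-K}\|\pi'_j)=I(Y';\Gamma_{j-K}\mid W)-I(Y';\Gamma_j\mid W).$$
These differences telescope, so their average over $j$ is at most $I_0/J\le\gamma^2$. Pinsker's inequality and $\Pr[Y'\ne\widetilde Y]\le\gamma$ give
$$\mathbb E\,{\rm TV}\big(\pi(X_{[j-K]}),\pi(X_{[j]})\big)\le3\gamma.$$
Let $y=c_\omega(\pi(X_{[j]}))$, which has the law of $\widetilde Y$. By (F2) and rotation invariance, $\mathbb E[1-v_y(X_{[j]})]\le6\gamma$. So $v_y(X_{[j]})\ge3/4$ except with probability $24\gamma$.

*Deletions.* Condition on $(W,j,\omega)$ and on $\Gamma_j=x^\top x$. This fixes $y$. Let $G$ be a $j\times K$ standard Gaussian matrix, and let $\Pi_i$ project onto the orthogonal complement of its first $i$ columns. Let $f(G)$ indicate that $c_\omega(\pi(\cdot))$ equals $y$ at a $(j-K)$-row matrix with Gram matrix $x^\top\Pi_Kx$. Then $\mathbb Ef=v_y(X_{[j]})$.

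For a fixed $S$ of size $j-\kappa$, the Gram matrix of $X_S$ is distributed as $x^\top\Pi_\kappa x$. So $v_y(X_S)$ is distributed as $\mathbb E[f\mid g_1,\dots,g_\kappa]$. By Lemma 5, when $\mathbb Ef\ge3/4$ all such $S$ have label $y$, except with probability $(4N)^\kappa e^{-c\sqrt K}\le\gamma$. Then $u=0$ and the output is $y$. ∎

## Appendix C. Proof of Theorem 2(a)

Normalize $\sigma=1$. If $m\le(k/\alpha^2)\log^C(d/\alpha)$, the claim follows from the bound $\widetilde O(k^2/\alpha^2+k\sqrt d/(\alpha\varepsilon))$ of Zhang (2026, Theorem 1). Assume that $m$ is larger.

Let $q$ be the least odd integer at least $\max\{3,\log d\}$. Put $p=2q$ and $\eta=c_0\alpha/p$, for a small universal $c_0$. Note that $\|\cdot\|_{\rm op}\le\|\cdot\|_p\le2\|\cdot\|_{\rm op}$.

**Large entries.** With probability $0.99$, the empirical covariance of half of the public records has entrywise error at most $t=C\sqrt{\log d/m}$. Let $M_0$ indicate its entries of magnitude above $t$. Then $M_0$ lies within the support of $\Sigma$. By (F4), the other half estimates $M_0\circ\Sigma$ within $\alpha/2$ with probability $0.99$. It remains to estimate $R=\Sigma-M_0\circ\Sigma$, whose entries have magnitude at most $2t$.

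**A small net.** Let $w=c\eta^2/(kt\log d)$. The bounds on $m$ give $w\ge2t$ and $kt\ge\eta$. Round the upper-triangular entries of $R$ independently and without bias to $\{0,\pm w\}$, preserving signs. Matrix Bernstein (Tropp, 2012) bounds the error by $C(\sqrt{ktw\log d}+w\log d)\le\eta$ with probability $3/4$. The expected number of nonzero entries is at most $2dkt/w$.

Let $\mathcal N$ be the set of symmetric $\{0,\pm w\}$-matrices with at most $8dkt/w$ nonzero entries. It contains a point within $\eta$ of $R$ in operator norm, and
$$\log|\mathcal N|=\widetilde O\big(dk^2/(m\alpha^2)\big).$$

**Rounds.** We maintain an estimate $Y$ and a radius $r$ with $\|R-Y\|_p\le r$. We start from $Y=0$, $r=2k$ and stop once $r\le\alpha/2$. Each round uses $n_1$ fresh private records, where $n_1$ is a sufficiently large polylogarithmic multiple of
$$\frac{k^2}{\alpha^2}+\frac{k^{3/2}\sqrt d}{\alpha^2\varepsilon\sqrt m}.\tag{5}$$
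Since $m\le k^2/\alpha^2$ and $k^2\le d$, the second term is at least $k^{3/2}/(\alpha\varepsilon)$. Write $A=(R-Y)/r$.

**Lemma 7 (One round).** There is an $(\varepsilon,\delta_0)$-private procedure on $n_1$ records that returns $R'\in\mathcal N$ with the following guarantee. If $\|A\|_p\le1$ and $r\ge\alpha/2$, then $A'=(R'-Y)/r$ satisfies $\|A'^q-A^q\|_F\le1/10$, except with probability $(\alpha/d)^{10}$.

*Proof.* Let $\ell=C\log(dn_1/\alpha)$, and clip all coordinates to $[-\sqrt\ell,\sqrt\ell]$. Put $z_i=x_ix_i^\top/n_1$, $S=\sum_iz_i$ and $\Delta=\ell/n_1$. Then $\|z_i\|_{\max}\le\Delta$.

Let $t_0=\eta/k$. Take an odd $C^2$ function $\phi$ that vanishes on $[-2t_0,2t_0]$ and satisfies $|\phi(x)-x|\le3t_0$, $|\phi'|\le1$ and $|\phi''|\le2/t_0$. Let $\Phi$ apply $\phi$ entrywise outside $M_0$, and be zero on $M_0$. Define
$$A(S)=\frac{\Phi(S)-Y}r,\qquad g(S)=A(S)^q,\qquad\tau=\frac{Cp\ell\sqrt k}{\alpha n_1}.$$
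Call a clipped dataset *good* if both of the following hold.

1. $\|Dg(S)[z_i]\|_F\le\tau$ for every $i$.
2. $\|D^2g(S')[z,z']\|_F\le\tau/\kappa_0$ whenever $\|S'-S\|_{\max}\le2\kappa_0\Delta$ and $\|z\|_{\max},\|z'\|_{\max}\le\Delta$.

Apply (F3) to the Hamming distance from the good datasets. If the test rejects, return zero. Otherwise let $\Pi$ project onto the Frobenius ball of radius $3\tau$, put $\psi(v)=v-\Pi(v)$, and compute
$$\widetilde g=g(S)-\sum_i\psi\big(Dg(S)[z_i]\big).$$
Add independent $\mathcal N(0,s_0^2)$ noise to each entry, with $s_0=C\tau\sqrt{\log(1/\delta_0)}/\varepsilon$. Return the $R'\in\mathcal N$ for which $((R'-Y)/r)^q$ is nearest to the result in Frobenius norm.

*Privacy.* It suffices to bound the change in $\widetilde g$ between adjacent datasets that are both within distance $\kappa_0$ of one good dataset. There are three kinds of records.

- Unchanged records shared with the good dataset have $\|Dg[z_i]\|_F\le3\tau$ on both datasets. Their terms vanish.
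- There are at most $\kappa_0$ other unchanged records. Since $\psi$ is 1-Lipschitz, each term changes by at most $2\tau/\kappa_0$.
- For the changed record, write $g(S)-\psi(Dg(S)[z])=(g(S)-Dg(S)[z])+\Pi(Dg(S)[z])$. By Taylor's theorem the first part changes by at most $4\tau/\kappa_0$. The second changes by at most $6\tau$.

The total is at most $12\tau$. Composing the test with the Gaussian mechanism proves privacy.

*Sampled data are good.* Each event below fails with probability at most ${\rm poly}(d,n_1)e^{-c\ell}$. By (5), nothing is clipped, $\|S-\Sigma\|_{\max}\le t_0$, and $2\kappa_0\Delta\le t_0$.

On $\mathcal B=\{S':\|S'-\Sigma\|_{\max}\le2t_0\}$, the map $\Phi$ and its derivatives are supported on the support of $\Sigma$. In particular $\|A(S')-A\|_p\le20c_0/p$ there. Hölder's inequality for Schatten norms gives, on $\mathcal B$,
$$\|D^2g[z,z']\|_F\le C\Big(\frac{q^2k^2\Delta^2}{r^2}+\frac{qk\Delta^2}{t_0r}\Big)\le\frac{Cp^2k^2\Delta^2}{\alpha^2}.$$
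This is at most $\tau/(2\kappa_0)$, because $n_1$ exceeds $k^{3/2}/(\alpha\varepsilon)$ by a large polylogarithmic factor. Condition 2 follows.

For condition 1, fix $S'\in\mathcal B$ and an independent record $x$. Put $U=A(S')$. We have $D\Phi(S')[z]=M\circ z$, where $M$ has entries in $[-1,1]$ and at most $k$ nonzero entries per row. Let $M_j$ be its $j$th column. Working in an eigenbasis of $U$,
$$\|Dg(S')[xx^\top]\|_F^2\le\frac{2q^2}{r^2}\|U^{q-1}(M\circ xx^\top)\|_F^2\le\frac{2q^2}{r^2}\|x\|_\infty^2\,x^\top Qx,$$
where $Q=\sum_j{\rm diag}(M_j)U^{p-2}{\rm diag}(M_j)\succeq0$. Also ${\rm tr}\,Q\le k\,{\rm tr}\,U^{p-2}\le Ck$. Sub-Gaussian tails along the eigenvectors of $Q$ give $x^\top Qx\le Ck\ell$.

Apply this with $S'=S-z_i$, which is independent of $x_i$. We get $\|Dg(S-z_i)[z_i]\|_F\le\tau/2$. The second-derivative bound then gives condition 1. In particular, the test accepts and $\widetilde g=g(S)$.

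*Decoding.* Let $v'$ be the selected power, and let $v^*$ be the power of a net point within $\eta$ of $R$. Hölder's inequality puts both $v^*$ and $g(S)$ within $Cc_0$ of $A^q$. By a union bound, the noise has component at most $a=s_0\sqrt{2(\log|\mathcal N|+\ell)}$ along the direction from $v^*$ to each candidate. Therefore
$$\|v'-g\|_F^2\le\|v^*-g\|_F^2+2a\big(\|v'-g\|_F+\|v^*-g\|_F\big),$$
so $\|v'-g\|_F\le\|v^*-g\|_F+2a$. By (5), $a\le1/100$. The claim follows for small $c_0$. ∎

**Progress.** For real $x,y$,
$$x^{p-1}y\ge\tfrac12x^p-2(x^q-y^q)^2.$$
To check this, scale to $x=1$ and consider $y\ge1/2$, $0\le y<1/2$ and $y<0$ separately. Apply it to all pairs of eigenvalues of $A$ and $A'$, weighted by the squared inner products of their eigenvectors. This gives
$${\rm tr}(A^{p-1}A')\ge\tfrac12\|A\|_p^p-\tfrac1{50}.$$
Also $\|A'\|_p\le1.1$. For $0\le\theta\le1/(10p)$, Hölder's inequality bounds the second derivative of ${\rm tr}(A-\theta A')^p$ by $2p^2$. At $\theta=1/(10p)$ we obtain
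$$\|A-\theta A'\|_p^p\le\tfrac{19}{20}\|A\|_p^p+\tfrac1{500}+\tfrac1{100}\le0.97.$$
So we may replace $Y$ by $Y+\theta(R'-Y)$ and $r$ by $0.97^{1/p}r$. After $O(p\log(k/\alpha))$ rounds, add $Y$ to the public estimate of $M_0\circ\Sigma$. The error is at most $\alpha$ with probability $9/10$. Each private record is used in one round only, so the mechanism is $(\varepsilon,\delta_0)$-private. ∎

## Appendix D. Proof of Theorem 2(b)

It suffices to prove the second term of the bound. That term excludes $N=0$, so declaring all records public gives $m+N>ck^2/\alpha^2$. Decreasing $c$ then gives the first term. The assumption $C\log d\le\sqrt d$ lets us take $d$ large.

**The prior.** Take $\sigma^2=3/2$. For a large universal $C_1$, set
$$s=\Big\lceil\log d+\frac{C_1m\alpha^2}k\Big\rceil,\quad\rho=\Big\lfloor\frac k{4s}\Big\rfloor,\quad h=\Big\lfloor\frac d{2\rho}\Big\rfloor,\quad D=\rho h,\quad t=\frac{300\alpha}{s\sqrt\rho}.$$
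Choose the constants in the theorem after $C_1$. Then $k/8\le\rho s\le k/4$, $d/4\le D\le d/2$, $s^2\le h$ and $st\le1$. Also $\zeta:=mt^2\le C/C_1$ is as small as we wish.

Split the columns of a $D\times D$ matrix into $\rho$ groups of size $h$. A *cell* $v=(i,g)$ is a row together with a group. Independently for each cell, draw $\theta_v$ uniformly from $[1/4,3/4]$ and create $s$ *slots*, independent given $\theta_v$. Slot $e$ has a uniform position $j_e$ in group $g$ and a value $u_e$. The magnitude of $u_e$ is uniform on $[0,1]$, and its sign is positive with probability $\theta_v$. The slot adds $tu_e$ to entry $(i,j_e)$.

Call the resulting matrix $R$. There are $E=D\rho s$ slots in all. Set
$$\Sigma=I+\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},$$
padded with an identity block. Records are $\mathcal N(0,\Sigma)$ if $\|R\|_{\rm op}\le1/2$, and $\mathcal N(0,I)$ otherwise.

With probability $1-O(d^{-9})$, the following three properties hold.

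- $\Sigma$ is $k$-sparse. Each row of $R$ has $\rho s$ slots, and each column has a binomial number with mean $\rho s\le k/4$.
- No entry receives more than 30 slots, because $s/h\le d^{-1/2}$.
- $\|R\|_{\rm op}\le1/8$. The $D\times\rho$ matrix $(\theta_v-1/2)$ has independent bounded centered entries, so its norm is $O(\sqrt D)$. Hence $\|\mathbb E[R\mid\theta]\|_{\rm op}\le Cst\sqrt\rho$. Matrix Bernstein bounds the remainder by $Ct(\sqrt{\rho s\log d}+\log d)\le Cst\sqrt\rho$. Both are $O(\alpha)$.

Call a configuration *regular* if $\|R\|_{\rm op}\le1/2$ and no entry has more than 31 slots.

**Accuracy forces influence.** Let $U_v=\sum_{e\in v}u_e$. Let $\widehat U_v$ be $1/t$ times the sum of the estimate's entries over cell $v$, and let $Y_v\in\{\pm1\}$ be its sign. When the estimate is accurate, testing its error against the group indicators gives
$$\sum_v|\widehat U_v-U_v|\le\rho\sqrt{Dh}\cdot\frac{3\alpha}{2t}=\frac E{200}.$$
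This event has probability at least $0.7$. The sum $\sum_v|U_v|$ has mean at least $E/8$ and standard deviation at most $E/\sqrt D$. Also $Y_vU_v\ge|U_v|-2|\widehat U_v-U_v|$ and $Y_vU_v\ge-|U_v|$. Therefore
$$\sum_v\mathbb E[Y_vU_v]\ge\frac{0.4E}8-\frac E{\sqrt D}-\frac E{100}\ge\frac E{40}.$$

Let $F_v$ be the expectation of $Y_v$ given the values in cell $v$. Let $\omega_e$ be the oscillation of $F_v$ in $u_e$, as a function of the other values. Resampling one slot at a time, and differentiating the product law, give respectively
$$\mathbb E_\theta|F_v-\mathbb E_\theta F_v|\le\sum_{e\in v}\mathbb E_\theta\omega_e,\qquad\Big|\frac d{d\theta}\mathbb E_\theta F_v\Big|\le\sum_{e\in v}\mathbb E_\theta\omega_e.$$
Hence $\mathbb E|F_v-\mathbb EF_v|\le2\sum_{e\in v}\mathbb E\omega_e$. Since $\mathbb EU_v=0$ and $|U_v|\le s$,
$$\sum_e\mathbb E\omega_e\ge\frac E{80s}.\tag{6}$$

**The influence must come from private records.** Let $\mu_v(W,\Sigma)$ be the mean of $Y_v$ for public input $W$ and private records from $\mathcal N(0,\Sigma)$. Let $B_e$ be the symmetric 0/1 matrix marking the position of slot $e$. For $e\in v$, let $a_e(W,\Sigma)$ be the derivative of $\mu_v$ in direction $B_e$.

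**Lemma 8.** For every slot $e$,
$$\mathbb E\omega_e\le\frac{C\sqrt\zeta}s+Cd^{-9}+Ct\,\mathbb E\Big[\mathbf 1_{\rm regular}\big(\mathbb E_Wa_e(W,\Sigma)^2\big)^{1/2}\Big],$$
where $W$ is drawn from $\mathcal N(0,\Sigma)^{\otimes m}$.

*Proof.* Fix all other slots, and let $\Sigma_0$ be the matrix with slot $e$ removed. Except with probability $O(d^{-9})$, we have $\|\Sigma_0-I\|_{\rm op}\le1/4$ and every choice of $(u_e,j_e)$ is regular. Put $\Sigma_u=\Sigma_0+tuB_e$, and let $\mathbb E_u$ average over public records from $\mathcal N(0,\Sigma_u)$. Then
$$\mathbb E_u\mu_v(W,\Sigma_u)-\mathbb E_0\mu_v(W,\Sigma_0)=(\mathbb E_u-\mathbb E_0)\mu_v(W,\Sigma_0)+t\int_0^u\mathbb E_ua_e(W,\Sigma_x)\,dx.\tag{7}$$

Let $f_0,f_1,f_2$ be the centered Gaussian densities with covariances $\Sigma_0$, $\Sigma_0+H_1$ and $\Sigma_0+H_2$, for small $H_1,H_2$. A Gaussian integral gives
$$\int f_1f_2/f_0=\det(I-\Sigma_0^{-1}H_1\Sigma_0^{-1}H_2)^{-1/2}.\tag{8}$$

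The function $\mu_v(W,\Sigma_0)\in[-1,1]$ does not depend on $j_e$. After averaging over $j_e$, the first term of (7) is therefore at most $\sqrt{\chi^2}$ in magnitude. Here $\chi^2$ is the divergence of the mixture over positions from the law of $W$ under $\Sigma_0$.

Let $\widetilde B_j=\Sigma_0^{-1/2}B_e\Sigma_0^{-1/2}$ when $j_e=j$, and let $\beta_{jj'}={\rm tr}(\widetilde B_j\widetilde B_{j'})$. These matrices have rank 2, so (8) gives
$$1+\chi^2=\mathbb E_{j,j'}\exp\Big(\frac m2\big(t^2u^2\beta_{jj'}+O(t^4)\big)\Big).$$
The $h\times h$ Gram matrix $(\beta_{jj'})$ has operator norm at most 8. So $|\mathbb E\beta|$ and $\mathbb E\beta^2$ are $O(1/h)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\chi^2\le C\zeta(1/h+t^2)\le C\zeta/s^2$.

For the second term of (7), apply (8) with base $\Sigma_x$. The $\chi^2$-divergence between the laws of $W$ under $\Sigma_u$ and $\Sigma_x$ is at most $C\zeta\le1$. Thus
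$$|\mathbb E_ua_e(W,\Sigma_x)|\le\big(2\,\mathbb E_xa_e(W,\Sigma_x)^2\big)^{1/2}.$$
Extend the integral to $[-1,1]$, which makes the bound uniform in $u$. The conditional density of $u_e$ is at least $1/4$ on that interval. Averaging over $j_e$ and the other slots proves the lemma. ∎

**Lemma 9.** For every regular configuration and every $W$, the vector $a=(a_e)_e$ satisfies $\|a\|\le CN(\varepsilon+\delta_0\sqrt E)$.

*Proof.* The score in direction $B_e$ is $\xi_e(x)=\frac12\langle\Sigma^{-1}B_e\Sigma^{-1},xx^\top-\Sigma\rangle$. Let $v(e)$ be the cell of $e$, and put $T(y,x)=\sum_ea_ey_{v(e)}\xi_e(x)$. Differentiating the density of the private records gives
$$\|a\|^2=\sum_{i=1}^N\mathbb ET(Y,X_i).$$
Let $Y^{(i)}$ be the sign vector obtained when $X_i$ is replaced by an independent copy. Then $\mathbb ET(Y^{(i)},X_i)=0$. The bounded multiplicities give $\mathbb ET(Y^{(i)},X_i)^2\le C\|a\|^2$. By Cauchy–Schwarz, $\mathbb E\max_y|T(y,X_i)|\le C\sqrt E\|a\|$.

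Condition on $X_i$ and apply privacy to the positive and negative parts of $T$. This yields
$$\mathbb ET(Y,X_i)\le2\varepsilon\,\mathbb E|T(Y^{(i)},X_i)|+2\delta_0\,\mathbb E\max_y|T(y,X_i)|\le C(\varepsilon+\delta_0\sqrt E)\|a\|.$$
Sum over $i$. ∎

**Combining the bounds.** Sum Lemma 8 over the slots, and use Cauchy–Schwarz and Lemma 9. For large $C_1$ and $d$, the first two terms use at most half of the right side of (6). Hence
$$N(\varepsilon+\delta_0\sqrt E)\ge\frac{c\sqrt E}{st}=\frac{c_1\sqrt{E\rho}}\alpha$$
for a universal $c_1>0$. If $N\delta_0\le1$ and $\alpha\le c_1/2$, the term containing $\delta_0$ is at most half of the right side. Finally $E\rho=D\rho^2s\ge dk^2/(256s)$, so
$$N\ge\frac{c\,k\sqrt d}{\alpha\varepsilon\sqrt s}.$$
Since $s\le C(\log d+m\alpha^2/k)$, this proves the bound. ∎
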